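# Joint sparsity measures and the number of compressive samples: a lower bound with two logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many compressive samples are needed to recover jointly sparse data with infinitely many channels when the rows are measured in $\ell_r$. Let $p$ be the number of samples per channel, $m$ the number of rows and $L=\log(em/p)$. For $1\le r\le2$ the optimal $\ell_2/\ell_1$ recovery constant has the scalar order $\min\{1,(L/p)^{1/2}\}$. We prove that for $2<r\le\infty$, $\varepsilon>0$ and sufficiently large $m/p$, no sensing matrix and no decoder improves on the order $\min\{1,(L^{1-2/r-\varepsilon}\log(2p)/p)^{1/2}\}$. For $r=\infty$ and exact data, a sparse matrix attains this bound up to the $\varepsilon$. In particular, if $m$ is a fixed power, greater than one, of the sparsity $k$, then $r=\infty$ requires $k(\log k)^{2+o(1)}$ samples, against order $k\log k$ for $r=2$.

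**Keywords:** Compressive sampling, joint sparsity, Gelfand widths, lower bounds, Poisson processes

## 1 Introduction

In the sensing model of Herrholz and Teschke [12], an unknown $d=(d_{\ell,\lambda})$ has $m$ rows and infinitely many columns $d_\lambda$, called channels. One observes $y_\lambda=AD_\lambda d_\lambda$, where $A\in\mathbb R^{p\times m}$ compresses and the diagonal matrices $D_\lambda$ represent an ill-posed operator. Joint sparsity is promoted by $\Psi_{1,r}(d)$, the sum of the $\ell_r$ norms of the rows, see also [8, 20]. The minimization scheme in [12] is derived for general $r$, and $r=1,2,\infty$ are singled out as computable. The accuracy analysis is confined to $r=2$. For exact data, without stabilization and with a tuned constraint radius, [12, Theorem 14] essentially reduces to the case $r=2$ of

$$\Psi_{2,r}(d^*-d)\le C_0k^{-1/2}\,\Psi_{1,r}(d-d^k).\tag{1.1}$$

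Here $d^*$ is the reconstruction, $d^k$ keeps the $k$ largest rows, and $\Psi_{2,r}$ is the Euclidean norm of the vector of row norms. It is natural to ask whether (1.1) extends to the other exponents at the same sampling cost.

For one channel, the cost is of order $k\log(em/k)$ by the theorems of Kashin [13] and Garnaev and Gluskin [10], see [5]. For $r=2$, additional channels do not change the null space conditions [9, 16]. Compressed sensing with coefficients in a general Banach space is developed in [1], with a polynomial loss against the Hilbert space case. The effect of changing the outer norm, which is a different question, is studied in [2]. The best published lower bound for (1.1) that we know of, for any $r$, is the scalar one.

We show that the extension fails for every $r>2$, and we determine the cost for $r=\infty$ up to a factor $L^{o(1)}$. Let $E_r(p,m)$ be the width, defined in Section 2, that governs the best constant in (1.1). For $r>2$ and $m\ge C_{r,\varepsilon}p$ we prove

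$$c_{r,\varepsilon}\min\Big\{1,\frac{L^{1-2/r-\varepsilon}\log 2p}{p}\Big\}\le E_r(p,m)^2\le C\min\Big\{1,\frac{L\log 2p}{p}\Big\}.\tag{1.2}$$

The lower bound is the main result. Its two logarithms have different origins. The factor $\log 2p$ counts the scales of the dual certificates, and $L$ measures the freedom to concentrate on a small set of columns of $A$. The difficulty is to show that they multiply, although a certificate may rearrange itself in response to the chosen columns.

The proof ends with a trace argument, as in rank bounds for perturbed identity matrices [3]. Overloading a small set of columns is an idea from lower bounds for dispersers [19]. We also use variants of the level inequalities for global functions [14, 15] and of pinning arguments [6, 18]. The main new tool is Theorem 4, which controls the rearrangement of certificates. The upper bound adapts the expander constructions of [4, 11].

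*Organization of the paper:* Section 2 fixes the model and collects known facts. Section 3 proves the averaging theorem, and Section 4 the lower bound. Section 5 contains the construction and the resulting sample counts.

## 2 Preliminaries

This section translates (1.1) into a question about null spaces and recalls the tools we need. Logarithms are natural unless a base is shown, $[m]=\{1,\dots,m\}$, and $1/r+1/r'=1$. Relative entropy is denoted by $\mathrm{KL}$.

### 2.1 Sensing model and widths

Let $\Lambda$ be countably infinite. For $s=1,2$ put

$$\Psi_{s,r}(d)=\Big(\sum_{\ell=1}^m\|\{d_{\ell,\lambda}\}_{\lambda\in\Lambda}\|_{\ell_r(\Lambda)}^s\Big)^{1/s}.$$

**Definition 1 (joint width)** *For $1\le p<m$ and $A\in\mathbb R^{p\times m}$, let $E_r(A)$ be the supremum of $\Psi_{2,r}(h)/\Psi_{1,r}(h)$ over all finitely supported $h\ne0$ with $Ah_\lambda=0$ for every $\lambda$. Set $E_r(p,m)=\inf_AE_r(A)$.*

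The case $r=\infty$ has a geometric meaning. Intersect $\ker A$ with a centred, axis-parallel box whose sides sum to one, and take the smallest such box containing the section. Then $E_\infty(A)$ is the largest possible Euclidean diagonal of this second box.

**Lemma 1** *(a) Let the $m\times m$ matrices $D_\lambda$ be arbitrary. If some map from the data $(AD_\lambda d_\lambda)_\lambda$ to $d^*$ satisfies (1.1) for all finitely supported $d$, then $E_r(p,m)\le C_0k^{-1/2}$.*

*(b) If $D_\lambda=I$ and $E_r(A)\le\frac14k^{-1/2}$, then minimizing $\Psi_{1,r}$ subject to the data gives (1.1) with $C_0=1$ for all finitely supported $d$.*

*Proof.* (a) Taking $d=0$ shows that zero data are mapped to zero. Hence $\Psi_{2,r}(h)\le C_0k^{-1/2}\Psi_{1,r}(h)$ whenever $h$ is finitely supported and $AD_\lambda h_\lambda=0$ for all $\lambda$. Each $\ker(AD_\lambda)$ contains a subspace of dimension $m-p$. Along a sequence of distinct channels, these subspaces converge to the kernel of some $A'\in\mathbb R^{p\times m}$. Both norms are invariant under relabelling the channels, so the inequality passes to $A'$.

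(b) A minimizer exists, since channels with zero data may be set to zero. Put $h=d^*-d$ and $\sigma=\Psi_{1,r}(d-d^k)$. By truncation, the bound defining $E_r(A)$ applies to $h$. From $\Psi_{1,r}(d^*)\le\Psi_{1,r}(d)$ we get

$$\Psi_{1,r}(h)\le2\sqrt k\,\Psi_{2,r}(h)+2\sigma\le\tfrac12\Psi_{1,r}(h)+2\sigma .$$

Thus $\Psi_{1,r}(h)\le4\sigma$ and $\Psi_{2,r}(h)\le k^{-1/2}\sigma$. □

### 2.2 Classical estimates and Poisson identities

**Theorem 2 (scalar widths, see [10, 13])** *For $1\le p<m$, with absolute constants,*

$$\inf_{A\in\mathbb R^{p\times m}}\ \sup_{0\ne x\in\ker A}\frac{\|x\|_2}{\|x\|_1}\asymp\min\{1,(L/p)^{1/2}\}.$$

Using a single channel shows that $E_r(p,m)$ is at least the scalar width. For $r\le2$ the two are equal, because Minkowski's inequality gives $\Psi_{2,r}(h)\le\|(\|h_\lambda\|_2)_\lambda\|_r$ and $\|(\|h_\lambda\|_1)_\lambda\|_r\le\Psi_{1,r}(h)$.

Let $\mathbf Z$ be a Poisson process with finite intensity $\mu$ on a finite set, viewed as a random multiset. For a tuple $I=(c_1,\dots,c_t)$, write $\mathbf Z+I$ for the result of adding its entries. Put $\nabla_cf(\mathbf Z)=f(\mathbf Z+c)-f(\mathbf Z)$ and $\nabla_I=\nabla_{c_1}\cdots\nabla_{c_t}$. For bounded $F$ and $f$, the Mecke formula and the Fock space identity [17, Chapters 4 and 18] state that

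$$\mathbb E\sum_IF(I,\mathbf Z)=\int\mathbb EF(I,\mathbf Z+I)\,\mu^t(dI),\tag{2.1}$$

$$\mathbb Ef(\mathbf Z)^2=\sum_{t\ge0}\frac1{t!}\int(\mathbb E\nabla_If)^2\,\mu^t(dI).\tag{2.2}$$

The sum in (2.1) runs over ordered $t$-tuples of distinct points of $\mathbf Z$, where repeated values count as distinct points.

## 3 Sharing rules and their averages

A dual certificate divides a fixed error budget among the coordinates that it certifies. In this section we study such divisions abstractly. We show that an average over a cheaply described family of situations makes the share of a newcomer small in mean square.

### 3.1 A weighted level inequality

**Lemma 3** *Let $F$ and $V>0$ be bounded functions of $\mathbf Z$ with $\sup V\le R\inf V$. For $t\ge1$,*

$$\int\frac{(\mathbb E\nabla_IF)^2}{\sum_{I'\subset I}\mathbb EV(\mathbf Z+I')}\,\mu^t(dI)\le(4t\log2R)^t\;\mathbb E\frac{F^2}{V},$$

*where $I'$ runs over the $2^t$ subtuples of $I$.*

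*Proof.* Let $t=1$ and call the left side $S$. Define

$$u(c)=\frac{\mathbb E\nabla_cF}{\mathbb EV(\mathbf Z)+\mathbb EV(\mathbf Z+c)},\qquad X=\sum_{c\in\mathbf Z}u(c)-\int u\,d\mu .$$

By (2.1), $S=\mathbb E[FX]$, so $S^2\le\mathbb E[F^2/V]\,\mathbb E[VX^2]$. Let $X'$ be formed from an independent copy $\mathbf Z'$. Since $X'$ is centred, $\mathbb E[VX^2]\le\mathbb E[V(X-X')^2]$.

Given $\mathbf Z+\mathbf Z'$, the difference $X-X'$ is a Rademacher sum with variance $B=\sum_{c\in\mathbf Z+\mathbf Z'}u(c)^2$. Writing $\mathbb E_\pm$ for the conditional expectation, we have $\mathbb E_\pm\exp((X-X')^2/4B)\le\sqrt2$ when $B>0$. Jensen's inequality for the density $V/\mathbb E_\pm V\le R$ gives

$$\mathbb E_\pm[V(X-X')^2]\le4\log(2R)\,B\,\mathbb E_\pm V .$$

By (2.1), $\mathbb E[BV]=S$. This proves the case $t=1$.

For general $t$, split $\mathbf Z$ into $t$ independent processes with intensity $\mu/t$. Apply the case $t=1$ to the first, conditionally on the others. This replaces $F$ by $\mathbb E_1\nabla_{c_1}F$ and $V$ by $\mathbb E_1V+\mathbb E_1V(\cdot+c_1)$. The new weight again has ratio at most $R$. Repeating the step for the other $t-1$ processes proves the claim. □

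### 3.2 An averaging theorem

Let $(\Omega,\pi)$ be a finite probability space.

**Definition 2 (sharing rule)** *A sharing rule assigns a number $v(\omega,Z)\ge0$ to each $\omega\in\Omega$ and each finite multiset $Z$ in $\Omega$, such that*

$$\sum_{\omega\in Z}v(\omega,Z-\omega)\le1\qquad\text{for all }Z.\tag{3.1}$$

In particular $v\le1$, and convex combinations of sharing rules are sharing rules. Similar objects occur in contention resolution [7].

Fix integers $q\ge2$ and $n\ge2^q$, and put $\eta=n^{-1/q}$. A *cluster* is an element $c\in\Omega^i$ with $1\le i\le q$, and its length is $|c|=i$. For a tuple $I$ of clusters, $|I|$ is the total length. A *pool* $\mathbf P$ is a finite multiset of clusters.

To *sample* from $\mathbf P$, keep each cluster $c$ independently with probability $\eta^{|c|}$. Let $\mathbf Z$ be the kept clusters and $Z$ the multiset of all their entries. Set

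$$\bar v(\omega,\mathbf P)=\mathbb E[v(\omega,Z)\mid\mathbf P].$$

The sampling procedure does not depend on $v$.

**Theorem 4 (averaging)** *There is a law $\mathbb P_0$ on pools, depending only on $\pi,n,q$, with the following property. For every sharing rule $v$ there is a law $\mathbb P_v$ on pools such that, for independent $\mathbf P\sim\mathbb P_v$ and $\omega\sim\pi$,*

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le C_qn^{1+1/q}\log n,\qquad\mathbb E|Z|\le4n,\qquad\mathbb E\,\bar v(\omega,\mathbf P)^2\le C_q\frac{(\log n)^q}{n^2}.$$

*Proof.* Put $n_i=n\eta^{i-1}$ and $\gamma=n^{-q-2}$. Given probability measures $Q_i$ on $\Omega^i$ for $1\le i\le q$, let $\mathbf P$ be Poisson with intensity $(n/\eta)\sum_iQ_i$. Then $\mathbf Z$ is Poisson with intensity $\mu=\sum_in_iQ_i$. Since $\eta\le1/2$, we have $\mathbb E|Z|=\sum_iin_i\le4n$. Let $\mathbb P_0$ correspond to $Q_i=\pi^{\otimes i}$.

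*First step: choice of the $Q_i$.* Define

$$g_i(\omega_1,\dots,\omega_i)=\mathbb E\,v(\omega_i,Z+\omega_1+\dots+\omega_{i-1}).$$

Apply (3.1) to the last entries of the clusters of length $i$. By (2.1),

$$\int g_i\,dQ_i\le1/n_i .\tag{3.2}$$

Let $R_1=\pi$. For $i\ge2$, let $R_i$ be the average of $Q_{i_1}\otimes\dots\otimes Q_{i_t}\otimes\pi$ over all compositions $i_1+\dots+i_t=i-1$. Replace each $Q_i$ by the probability measure proportional to

$$\big(\gamma+(g_i-1/n_i)_+\big)\,R_i .$$

This is a continuous self-map of a product of simplices, so it has a fixed point by Brouwer's theorem. We use that fixed point to define $\mathbb P_v$.

We have $Q_i\le(2/\gamma)R_i$, and hence $Q_i\le(2/\gamma)^i\pi^{\otimes i}$ by induction. Therefore

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)=\frac n\eta\sum_i\mathrm{KL}(Q_i\|\pi^{\otimes i})\le C_qn^{1+1/q}\log n .$$

At the fixed point, (3.2) gives

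$$\int(g_i-1/n_i)_+^2\,dR_i\le\gamma\int(1/n_i-g_i)\,dR_i\le\gamma/n_i .$$

Consequently,

$$R_i(g_i>2/n_i)\le\gamma n_i .\tag{3.3}$$

*Second step: removal of heavy tuples.* Call a possibly empty tuple $I$ with $|I|=i-1<q$ *heavy for* $\omega$ if $g_i(I,\omega)>2/n_i$. Here the entries of $I$ are concatenated. Let $\mathcal H$ be the event that some tuple of distinct points of $\mathbf Z$ is heavy for $\omega$. By (2.1) and (3.3),

$$\mathbb P(\mathcal H)\le\sum_{i\le q}2^in^{i-1}\gamma n_i\le2^{q+1}n^{-2}.\tag{3.4}$$

Fix $\omega$ and put $f(\mathbf Z)=v(\omega,Z)1_{\mathcal H^c}$. Then every tuple $I$ satisfies

$$\mathbb Ef(\mathbf Z+I)\le2\eta^{-|I|}/n .\tag{3.5}$$

Indeed, if $I$ is heavy, the left side vanishes. If $|I|<q$ and $I$ is not heavy, (3.5) follows from the definition. If $|I|\ge q$, it follows from $f\le1$.

*Third step: the second moment.* Take two conditionally independent samples from $\mathbf P$. Their common part and their two private parts are independent Poisson processes, and the common part has intensity $\eta^{|c|}\mu(dc)$. Apply (2.2) to the conditional expectation of $f$ given the common part. This yields

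$$\mathbb E\big(\mathbb E[f\mid\mathbf P]\big)^2=\sum_{t\ge0}\frac1{t!}\int\eta^{|I|}(\mathbb E\nabla_If)^2\,\mu^t(dI).$$

The term $t=0$ is at most $4/n^2$. By (2.2), the terms with $t\ge q$ total at most $\eta^q\,\mathbb Ef^2\le2/n^2$.

For $1\le t<q$, use Lemma 3 with $F=f$, $V=f+1/n$ and $R=n+1$. By (3.5), the denominator there is at most $3\cdot2^t\eta^{-|I|}/n$, and $\mathbb E[F^2/V]\le2/n$. So each such term is at most $C_q(\log n)^t/n^2$.

Finally, $\bar v\le\mathbb E[f\mid\mathbf P]+\mathbb P(\mathcal H\mid\mathbf P,\omega)$. Squaring, averaging over $\omega$ and using (3.4) completes the proof. □

## 4 A lower bound for arbitrary sensing matrices

We now derive sharing rules from the null space of $A$. After a preparatory change of measure on the columns, Theorem 4 yields certificates that are too accurate for a matrix with few rows.

### 4.1 Dual certificates

**Lemma 5** *Suppose that $E_r(A)\le k^{-1/2}$. Let $\ell_x\in[m]$ be distinct indices with weights $w_x>0$ such that $\sum_xw_x^2\le k$. Then there are vectors $M_x\in\mathbb R^m$ such that each $e_{\ell_x}-M_x$ lies in the row space of $A$ and*

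$$\sum_x|w_xM_{xj}|^{r'}\le1\qquad\text{for every }j\in[m].\tag{4.1}$$

*Proof.* Use one channel for each $x$. On arrays $h$ with all columns in $\ker A$,

$$\Big|\sum_xw_xh_{\ell_x,x}\Big|\le\sqrt k\,\Psi_{2,r}(h)\le\Psi_{1,r}(h).$$

By the Hahn–Banach theorem, this functional extends to all arrays with norm at most one. Write the coefficients of the extension as $w_xM_{xj}$. The norm bound is (4.1), and $e_{\ell_x}-M_x$ annihilates $\ker A$. □

### 4.2 A stable measure on the columns

Let $a_1,\dots,a_m\in\mathbb R^p$ be the columns of $A$. For a measure $\nu$ on $[m]$, put $\Sigma(\nu)=\sum_j\nu(j)a_ja_j^T$. Let $\upsilon$ be the uniform probability measure on $[m]$.

**Lemma 6** *Assume that $\Sigma(\upsilon)=I$, $L\ge10$ and $n\ge2$. There is a probability measure $\nu_*$ with the following properties, where $\Sigma_*=\Sigma(\nu_*)+I/n$.*

*(a) The set $\Gamma=\{\ell:\nu_*(\ell)\le(mp)^{-1/2}\}$ satisfies $\nu_*(\Gamma)\ge1/2$.*

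*(b) Let $\nu'$ be a random probability measure with mean $\nu_*$. The expected number of eigenvalues below $1/4$ of $\Sigma_*^{-1/2}(\Sigma(\nu')+I/n)\Sigma_*^{-1/2}$ is at most*

$$16\,p\,\frac{\log(n+1)}L\,\mathbb E\,\mathrm{KL}(\nu'\|\nu_*).$$

*Proof.* Put $\sigma=8\log(n+1)/L$, and let $\nu_*$ minimize

$$p^{-1}\log\det(\Sigma(\nu)+I/n)+\sigma\,\mathrm{KL}(\nu\|\upsilon)$$

over probability measures. The first term is at least $-\log n$, and the value at $\upsilon$ is $\log(1+1/n)$. Hence $\mathrm{KL}(\nu_*\|\upsilon)\le L/8$. Since $x\log x\ge-1$, it follows that $\nu_*(\Gamma^c)(L-1)/2\le L/8+1$. This gives (a).

For (b), let $\tau_1,\dots,\tau_p$ be the eigenvalues in question. We have $\mathbb E\sum_i\tau_i=p$ and

$$\mathbb E\,\mathrm{KL}(\nu'\|\upsilon)=\mathrm{KL}(\nu_*\|\upsilon)+\mathbb E\,\mathrm{KL}(\nu'\|\nu_*).$$

Minimality of $\nu_*$ therefore implies

$$\mathbb E\sum_i(\tau_i-1-\log\tau_i)\le p\sigma\,\mathbb E\,\mathrm{KL}(\nu'\|\nu_*).$$

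Every summand is nonnegative, and it exceeds $1/2$ when $\tau_i<1/4$. □

### 4.3 The width estimate

**Theorem 7 (lower bound)** *Let $2<r\le\infty$ and $\varepsilon>0$. There are constants $c,C>0$, depending only on $r$ and $\varepsilon$, such that for $m\ge Cp$*

$$E_r(p,m)\ge c\min\Big\{1,\Big(\frac{L^{1-2/r-\varepsilon}\log2p}{p}\Big)^{1/2}\Big\}.$$

*Proof.* Put $\beta=1-2/r$, so that $2/r'=1+\beta$. All constants may depend on $r$ and $\varepsilon$, and $L$ may be taken as large as we wish. Fix $A$. Adding rows if its rank is less than $p$ and applying an invertible row transformation, we may assume $\Sigma(\upsilon)=I$. Put $k=E_r(A)^{-2}$.

If $p\le L^5$, the claim follows from Theorem 2. If $p>L^5$ and $k<p^{3/5}$, then $k\le Cp/(L\log2p)$ and we are done. Using Theorem 2 once more for the upper bound on $k$, we may thus assume

$$L^3\le p^{3/5}\le k\le p .$$

Choose an integer $q\ge\max\{2,2/\varepsilon\}$. Let $n$ be the largest power of two not exceeding $L^{1-1/q}$, and put $n'=100n$. Take $\nu_*$ and $\Gamma$ from Lemma 6, and let $\zeta=\nu_*(\cdot\mid\Gamma)$. Then

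$$\zeta\le2\nu_*,\qquad\max\zeta\le2(mp)^{-1/2}.$$

*First step: the sharing rules.* Let $\mathcal W$ be the set of powers of two in $[16,k^{1/4}]$, and let $J=|\mathcal W|\ge c\log2p$. Put $s_w=\lfloor k/(n'Jw^2)\rfloor$, which is at least one for large $L$.

A *packet* has $s_w$ slots of weight $w$ for each $w\in\mathcal W$. Each slot $x$ contains an index $\ell_x\in[m]$. Let $\Omega$ be the set of packets, and let $\pi$ fill the slots independently according to $\zeta$. The weights in one packet satisfy

$$\frac k{2n'}\le\sum_xw_x^2\le\frac k{n'}.\tag{4.2}$$

Consider a multiset $Z$ of packets. Call a slot of $Z$ *active* if $|Z|\le n'$ and its index occurs in no other slot of $Z$. Let $\theta_x(Z)$ be the indicator of this property. For each $Z$, fix vectors $M_x(Z)$ for the active slots by Lemma 5, and set $M_x(Z)=0$ for the others. By (4.1), each column $j$ defines a sharing rule

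$$v_j(\omega,Z)=\sum_{x\in\omega}|w_xM_{xj}(Z+\omega)|^{r'} .$$

A repeated packet has no active slots, so this is well defined.

*Second step: a random measure.* For $0\le b\le\log_2n$ and $1\le i\le2^b$, draw independent columns $j_{b,i}\sim\nu_*$. Denote the whole collection by $\mathbf j$. Given $\mathbf j$, draw a pool $\mathbf P$ by Theorem 4 for the sharing rule

$$\frac1{\log_2n+3}\Big(\sum_b2^{-b}\sum_iv_{j_{b,i}}+\sum_j(\nu_*+\upsilon)(j)\,v_j\Big).$$

Let $\omega\sim\pi$ be independent of everything else, and write $\bar v_j=\bar v_j(\omega,\mathbf P)$.

Let $\nu_b$ be the average over $i$ of the conditional laws of $j_{b,i}$ given $\mathbf P$. Then $\mathbb E\nu_b=\nu_*$. The mutual information of $\mathbf j$ and $\mathbf P$ is at most $C_qn^{1+1/q}\log n$ by Theorem 4. Since the $j_{b,i}$ are independent, their individual mutual informations with $\mathbf P$ sum to at most this amount. Convexity of relative entropy gives

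$$\mathbb E\,\mathrm{KL}(\nu_b\|\nu_*)\le2^{-b}C_qn^{1+1/q}\log n .\tag{4.3}$$

Define the measure, depending only on $\mathbf P$,

$$\nu=\sum_b2^{-b\beta}\nu_b+n^{-\beta}(\nu_*+\upsilon).$$

We claim that for some $\Theta$ with $1\le\Theta\le C(\log n)^{q+3}$,

$$\mathbb E\sum_j\nu(j)\big(\bar v_j+n^\beta\bar v_j^{1+\beta}\big)\le\Theta/n .\tag{4.4}$$

To see this, put $V_b=2^{-b}\sum_i\bar v_{j_{b,i}}$ and $V_*=\sum_j(\nu_*+\upsilon)(j)\bar v_j$. By Theorem 4, each has $L^2$ norm at most $C(\log n)^{1+q/2}/n$. Moreover,

$$\mathbb E\sum_j\nu_b(j)\bar v_j=\mathbb EV_b,\qquad2^{-b\beta}\,\mathbb E\sum_j\nu_b(j)\bar v_j^{1+\beta}\le\mathbb EV_b^{1+\beta}.$$

For the last part of $\nu$ we use $\bar v_j^{1+\beta}\le\bar v_j$, which bounds its contribution by $2\mathbb EV_*$. Summing, and using $1+\beta\le2$, proves (4.4).

*Third step: a reproducing kernel.* Put $G_{\ell j}=a_\ell^T\Sigma(\nu)^{-1}a_j$. Every $y$ in the row space of $A$ satisfies

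$$y(\ell)=\sum_j\nu(j)G_{\ell j}\,y(j).\tag{4.5}$$

Also $\sum_j\nu(j)G_{\ell j}^2=G_{\ell\ell}$ and $\sum_\ell\nu(\ell)G_{\ell\ell}=p$. We show that

$$\mathbb E\sum_\ell\zeta(\ell)G_{\ell\ell}\le Cp\log n .\tag{4.6}$$

Since $\beta\le1$, we have $\Sigma(\nu)\succeq\Sigma_*/n$ and $\Sigma(\nu)\succeq2^{-b}(\Sigma(\nu_b)+I/n)$ for every $b$. Hence all eigenvalues $\tau$ of $\Sigma_*^{-1/2}\Sigma(\nu)\Sigma_*^{-1/2}$ are at least $1/n$.

Because $n^{1+1/q}\le L^{1-1/q^2}$, Lemma 6(b) and (4.3) show, for large $L$, that on average at most $p2^{-b}$ of these eigenvalues lie below $2^{-b-2}$. Summing

$$1/\tau\le4+\sum_b2^{b+3}\,1_{\{\tau<2^{-b-2}\}}$$

over the eigenvalues gives $\mathbb E\operatorname{tr}(\Sigma_*\Sigma(\nu)^{-1})\le Cp\log n$. Since $\Sigma(\zeta)\preceq2\Sigma_*$, this proves (4.6).

*Fourth step: comparison.* For a slot $x$ of $\omega$, let $\bar\theta_x$ and $\bar M_x$ be the averages of $\theta_x(Z+\omega)$ and $M_x(Z+\omega)$ over the sample $Z$ from $\mathbf P$.

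We have $\mathbb P(|Z|\ge n')\le0.04$. If $|Z|<n'$, then $Z+\omega$ has at most $k\le p$ slots, and $\ell_x$ is independent of all the others. Thus

$$\mathbb E\bar\theta_x\ge0.96-2\sqrt{p/m}.$$

Apply (4.5) to $y=\bar\theta_xe_{\ell_x}-\bar M_x$ at $\ell=\ell_x$. Since $|\bar M_{xj}|\le1/w_x\le1/16$,

$$\bar\theta_x\le\nu(\ell_x)G_{\ell_x\ell_x}+\tfrac1{16}+\sum_j\nu(j)|G_{\ell_xj}||\bar M_{xj}| .$$

The first term on the right has mean at most $p\max\zeta\le2\sqrt{p/m}$. For large $L$, the last sum therefore has mean at least $3/4$.

Put $z_{xj}=w_x|G_{\ell_xj}|/k$ and $\xi_{xj}=w_x|\bar M_{xj}|\le1$. Multiplying by $w_x^2/k$, summing over $x\in\omega$ and using (4.2), we obtain

$$\mathbb E\sum_{x,j}\nu(j)z_{xj}\xi_{xj}\ge\frac3{8n'} .\tag{4.7}$$

By Jensen's inequality, $\sum_x\xi_{xj}^{r'}\le\bar v_j$. Since $r'<2$, also $\sum_x\xi_{xj}^2\le\bar v_j^{1+\beta}$. Set $a=1/(800\Theta)$ and

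$$\phi(z)=\max_{0\le\xi\le1}\big(z\xi-a\xi^{r'}-an^\beta\xi^2\big).$$

Then (4.4) and (4.7) imply

$$\mathbb E\sum_{x,j}\nu(j)\phi(z_{xj})\ge\frac1{4n'} .\tag{4.8}$$

It remains to bound the left side of (4.8) from above. With $\varrho=\min\{r-2,1\}$, we have

$$\frac{\phi(z)}{z^2}\le\min\Big\{\frac1z,\frac1{an^\beta}\Big\}\quad(z>0),\qquad\frac{\phi(z)}{z^2}\le\frac1a\Big(\frac za\Big)^\varrho\quad(0<z\le a).$$

For finite $r$, the last bound holds because $z\xi>a\xi^{r'}$ forces $\xi<(z/a)^{r-1}$. For $r=\infty$, $\phi$ vanishes on $[0,a]$.

Let $z$ run through a geometric progression with ratio two. The values $z\le an^{-1/\varrho}$ and $z\ge n$ contribute geometric series, and at most $C\log(n/a)$ values lie between. Hence

$$\sum_z\frac{\phi(z)}{z^2}\le\frac{C\log(n/a)}{an^\beta}.$$

For fixed $\ell$ and $j$ with $G_{\ell j}\ne0$, the numbers $z=w|G_{\ell j}|/k$, $w\in\mathcal W$, form such a progression. They satisfy $s_wz^2\le G_{\ell j}^2/(n'Jk)$. Every $\ell_x$ has law $\zeta$ and is independent of $\mathbf P$. So by (4.6), the left side of (4.8) is at most

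$$\frac{Cp\log n}{n'Jk}\cdot\frac{\log(n/a)}{an^\beta}.$$

We conclude that

$$kJ\le Cp\,n^{-\beta}(\log n)^{q+5}\le Cp\,L^{-\beta+\varepsilon}.$$

Since $J\ge c\log2p$, the theorem follows. □

## 5 A sparse construction and the number of samples

In this section we show that Theorem 7 is nearly attained for $r=\infty$. The argument uses only the triangle inequality, so one matrix serves every norm on the rows.

### 5.1 Layers of hash functions

A *layer* with parameters $(N_t,B_t)$ consists of $N_t$ maps $[m]\to[B_t]$. Their fibres are called buckets, and the indicator vector of each bucket is a row of $A$. Put $H(s)=s\log(em/s)$ and $H(0)=0$. This function increases on $[0,m]$.

**Lemma 8** *Given the parameters of at most $m$ layers, the maps can be chosen with the following property. Let $h_1,\dots,h_m$ be elements of a normed space whose sum over each bucket is zero. Put $u_j=\|h_j\|$ and $U_a=\{j:u_j\ge a\}$. For any collection of the layers, any $a_t>0$ and any $S_t\subset U_{a_t}$,*

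$$\frac12\sum_ta_tN_t|S_t|\le2\|u\|_1\sum_t\frac{N_t|S_t|}{B_t}+3\int_0^{\max a_t}H(|U_a|)\,da+3\sum_ta_tH(|S_t|).\tag{5.1}$$

*Proof.* Choose all values of the maps independently and uniformly. Fix $U\ne\emptyset$ and subsets $S_t\subset U$. Let $Y$ be the sum of $|U\cap\mathcal B|-1$ over all layers $t$ and all buckets $\mathcal B$ of layer $t$ that meet $S_t$.

For each map, reveal its values first on $S_t$ and then on $U\setminus S_t$. Each value increases $Y$ by at most one, with conditional probability at most $|S_t|/B_t$. Therefore $\mathbb Ee^Y\le\exp(2|U|\sum_tN_t|S_t|/B_t)$.

There are at most $e^{H(s)}$ sets of size $s$, and $H(s)\ge\max\{s,\log em\}$ for $1\le s\le m$. Hence $\sum_{S\ne\emptyset}e^{-3H(|S|)}\le1/(4m)$. Since $\frac1{4m}(1+\frac1{4m})^m<1$, Markov's inequality and a union bound give a choice of maps for which always

$$Y\le2|U|\sum_t\frac{N_t|S_t|}{B_t}+3H(|U|)+3\sum_tH(|S_t|).\tag{5.2}$$

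Now consider the vectors $h_j$. If a bucket $\mathcal B$ of layer $t$ meets $S_t$, then

$$\int_0^{a_t}(|U_a\cap\mathcal B|-1)\,da=\sum_{j\in\mathcal B}\min\{u_j,a_t\}-a_t\ge\tfrac12a_t|S_t\cap\mathcal B| .$$

This is immediate if $|S_t\cap\mathcal B|\ge2$. If $S_t\cap\mathcal B=\{\ell\}$, it follows from $u_\ell\le\sum_{j\in\mathcal B\setminus\{\ell\}}u_j$. Apply (5.2) to $U_a$ and the sets $S_t$ with $a_t\ge a$, and integrate over $a$. □

**Theorem 9 (upper bound)** *For $1\le p<m$ there is a matrix $A\in\{0,1\}^{p\times m}$ with the following property. If $h_1,\dots,h_m$ lie in a normed space and $Ah=0$, then $u=(\|h_j\|)_j$ satisfies*

$$\|u\|_2\le C\min\{1,(L\log(2p)/p)^{1/2}\}\,\|u\|_1 ,$$

*where $C$ is absolute. In particular, the upper bound in (1.2) holds for every $r$.*

*Proof.* Let $c_1$ and $c_2\le c_1/2$ be small absolute constants, and put $k=\lfloor c_2p/(L\log2p)\rfloor$. If $k=0$, the claim is trivial. Otherwise let $s_0$ be the largest power of $16$ not exceeding $c_1p/L$. Put

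$$L'=\log(em/s_0)\le L\,(2+\log(16/c_1)).$$

We use two families of layers.

- For each $i\ge0$ with $s_i=16^{-i}s_0\ge1$, take $N=\lceil2^i\log(em/s_i)\rceil$ and $B=2^is_i$.
- For $0\le t\le\log_2k$, take $N_t=2^t\lceil L'\rceil$ and $B_t=\lceil8k2^{-t}\rceil$.

They have at most $Cs_0L'+CkL'\log2k$ rows. This is at most $p$ if we choose first $c_1$ and then $c_2$ small enough. Select the maps by Lemma 8 and pad with zero rows.

*First step.* Let $u^*$ be the decreasing rearrangement of $u$. If $u^*_{s_i}>0$, apply (5.1) to the $i$-th layer of the first family, with $a=u^*_{s_i}$ and $S$ the $s_i$ largest coordinates. The integral and the quantity $aH(s_i)$ are each at most $\|u\|_1\log(em/s_i)$. This gives $s_iu^*_{s_i}\le16\cdot2^{-i}\|u\|_1$. Consequently,

$$u_j^*\le C\|u\|_1s_0^{-1/4}j^{-3/4}\qquad(j\le s_0).$$

It follows that

$$\int_0^\infty H(|U_a|)\,da\le\sum_ju_j^*\log(em/j)\le(L'+C)\|u\|_1 .\tag{5.3}$$

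*Second step.* Normalize $\|u\|_1=k$. Apply (5.1) to the second family, with $a_t=2^t$ and $S_t=U_{2^t}$, and put $W=\sum_t4^t|S_t|$. The left side equals $\frac12\lceil L'\rceil W$, and the first term on the right is at most half of this. Moreover, $\sum_ta_tH(|S_t|)\le2\int_0^\infty H(|U_a|)\,da$.

By (5.3), we obtain $W\le Ck$. Hence $\|u\|_2^2\le k+4W\le C\|u\|_1^2/k$, as required. □

### 5.2 Relation between the row norm and the sampling cost

Fix $C_0\ge1$. Let $p_r(k,m)$ be the least number of rows for which some matrix and some decoder satisfy (1.1) for all finitely supported $d$, with exact data and $D_\lambda=I$.

**Corollary 10** *Fix $1<a\le b$, and let $k\to\infty$ with $k^a\le m\le k^b$. Then*

$$p_r(k,m)\asymp k\log k\qquad(1\le r\le2),$$

$$k(\log k)^{2-2/r-o(1)}\le p_r(k,m)\le Ck(\log k)^2\qquad(2<r\le\infty).$$

*In particular, $p_\infty(k,m)=k(\log k)^{2+o(1)}$. The lower bounds hold for arbitrary matrices $D_\lambda$.*

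*Proof.* The upper bounds follow from Lemma 1(b), together with Section 2.2 for $r\le2$ and Theorem 9 for $r>2$. For the lower bounds we may assume $p\le Ck(\log k)^2$, so that $L\asymp\log k$. Lemma 1(a) and Theorem 2 give $p\ge ck\log k$, and hence $\log p\asymp\log k$. For $r>2$, Theorem 7 gives $p\ge c\,k(\log k)^{2-2/r-\varepsilon}$ for every $\varepsilon>0$. □

**Remark 11** The accuracy estimate of [12] thus extends at the classical sampling cost exactly for $r\le2$, at least for exact data and $D_\lambda=I$. The obstruction for $r>2$ is present without noise and for every choice of the $D_\lambda$. It cannot be removed by a different reconstruction method.

Some questions remain open here. For $r=\infty$ we have not removed the factor $L^\varepsilon$, which comes mainly from the entropy bound in Theorem 4. For finite $r>2$ we have not determined the exact power of $L$. Theorem 9 makes no claim about stability under noise.
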